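\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\intX}{\operatorname{int}X}
\newcommand{\until}[1]{\{1,\ldots,#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Multiscale Block Proximal Methods:\\ Distributed Stochastic Optimization with Near-Optimal\\ Communication over Every Convex Body}
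\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many bits a large network must broadcast to solve a nonsmooth stochastic convex problem over an arbitrary convex body in $\R^n$. For accuracy $\eps$ the answer is $n/\eps^2$, whatever the body. The upper bound holds for any number of agents. The lower bound holds for all protocols once there are $1/\eps^2$ agents. Tight bounds were previously available in $\ell_p$ geometries, while reducing a general body to the Euclidean case costs $n^2/\eps^2$ bits.
The proposed algorithm splits each stochastic subgradient into blocks of geometrically growing description length, adapted to the current estimate, and transmits the shortest block together with a random one. Shortening messages by a factor $B$ on average only adds a term $\tO(\sqrt{B/T})$ to the error bound of uncompressed mirror descent after $T$ iterations.
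Finally, random lengths are shown to be essential. If each subgradient is encoded with a fixed number of bits, then on the worst body the added term is $B/\sqrt T$ and the total communication is $n^{3/2}/\eps^2$, again up to logarithmic factors.
\end{abstract}

\section{Introduction}
In large learning and estimation problems over networks, transmitting a vector is often more expensive than computing it. We study this bottleneck for a network of $N$ agents that want to solve
\begin{equation*}
\mathop{\textrm{minimize}}_{x\in X}\quad \frac1N\sum_{i=1}^N\E[h_i(x;\xi_i)],
\end{equation*}
where $X\subset\R^n$ is a convex body, $n$ is large, and agent $i$ can sample stochastic subgradients of its own convex, possibly nonsmooth, cost.

Farina and Notarstefano~\cite{FN} proposed to split the decision variable into $B$ blocks and to broadcast one random block at a time. Their method requires $X$ to be a Cartesian product, and adapts to the geometry of each factor through a Bregman divergence. In their experiments, the error curves for different values of $B$ are comparable once time is divided by $B$. This suggests that accuracy is governed by the total amount of transmitted data. We ask whether such a law holds for every constraint set, and what the best possible law is. Three lines of research bear on this question.

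\emph{Block coordinate algorithms}: Randomized block methods were analyzed in~\cite{Nes} for smooth problems and in~\cite{DL} for nonsmooth stochastic ones. Block communication over networks was studied in~\cite{NSSN,FN}. In Euclidean geometry, using one block out of $B$ leads to $O(B/\eps^2)$ iterations, hence to $O(n/\eps^2)$ transmitted numbers. In other geometries coordinate blocks can be wasteful. Over a cube, for instance, a stochastic subgradient supported on one coordinate is lost unless its block is drawn, so the $n/\eps^2$ iterations needed without compression become $nB/\eps^2$.

\emph{Quantized stochastic algorithms}: Euclidean quantizers were developed in~\cite{QSGD,SYKM,RATQ}, and shared Gaussian directions are used in~\cite{CORE}. Multilevel Monte Carlo estimators~\cite{RG} were used in~\cite{ZHL} to remove the bias of a given compressor. For linear models, communication sublinear in $n$ is possible~\cite{ADFS}. The works closest to this one are those of Mayekar and Tyagi~\cite{MT} and of Acharya, Canonne, Mayekar and Tyagi~\cite{ACMT}. The first finds the precision needed to retain the uncompressed rate in each $\ell_p$ geometry. The second proves lower bounds for adaptively chosen quantizers. Their quantizers rely on the coordinate structure of $\ell_p$. For a general body one can pass to John's ellipsoid and use a Euclidean quantizer, at a cost of $\tO(n^2/\eps^2)$ bits. We are not aware of a better published bound that is independent of $N$.

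\emph{Communication complexity}: The number of bits needed for convex optimization was first studied in~\cite{TL}. For high accuracy, the blackboard protocol of~\cite{GLP} uses $\tO(Nn^2)$ bits when all costs depend on all variables. Lower bounds for stochastic problems usually come from distributed estimation~\cite{BGM,BHO}; see~\cite{Kim} for a recent Euclidean result.

\vspace{1ex}
We introduce the Multiscale Block Proximal Method, which applies to every convex body, with no symmetry or product structure. Let $\sqrt{2\Omega/T}$ be the error bound of stochastic mirror descent~\cite{NJLS} after $T$ uncompressed iterations, with any distance generating function. For each $B\in[1,n]$, the method uses one stochastic subgradient and, on average, $\tO(n/B)$ bits per iteration, and its error is at most
\begin{equation}\label{eq:law}
\sqrt{2\Omega/T}+\tO\big(\sqrt{B/T}\big)
\end{equation}
(Theorem~\ref{thm:main}). Thus the price of compression is additive and does not depend on the geometry. The second term cannot be improved on \emph{any} body (Theorem~\ref{thm:lower}). Consequently, in a large network all convex bodies have the same communication complexity $n/\eps^2$ up to logarithms (Corollary~\ref{cor:bits}), although their sample complexities range from $1/\eps^2$ to $n/\eps^2$.

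Two ideas lead to~\eqref{eq:law}. First, a subgradient only has to be accurate on the region that the next proximal step can reach. Adding the entropic barrier of $X$ to the proximal function controls this region, and recent results on log-concave measures show that few subgradients can be told apart on it. Second, a message that is sent rarely is given a large weight, so it reaches a larger region, but it can also afford to be longer. The two effects balance at every scale.

The resulting blocks have unequal sizes, and this cannot be avoided. If each subgradient is encoded with exactly $n/B$ bits, as in~\cite{MT,ACMT}, the second term of~\eqref{eq:law} must be replaced by $B/\sqrt T$. This rate is attainable on every body and optimal on some (Theorems~\ref{thm:fixed} and~\ref{thm:fixedlower}). All our results concern communication and samples: the codebooks may be exponentially large, and we make no claim of computational efficiency.

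\vspace{1ex}
Section~\ref{sec:setup} fixes the model and lists the known results that we use. The method is described in Section~\ref{sec:alg}, specialized in Section~\ref{sec:special} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the matching lower bound, Section~\ref{sec:fixed} treats messages of fixed length, and Section~\ref{sec:end} concludes.

\section{Set-up and preliminaries}\label{sec:setup}
\subsection{Notation and definitions}
Throughout, $n\ge3$ and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\tO$ hides fixed powers of $\log(nT)$ or $\log(n/\eps)$. We write $|x|$ for the Euclidean norm, $\#S$ for the cardinality of a set, and $\Gamma$ for a standard Gaussian vector in $\R^n$. The Bregman divergence of a differentiable convex function $\varphi$ is
\[
\nu_\varphi(x,y)\triangleq\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}.
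\]

A convex body is a compact convex set with nonempty interior, and $\NN(A,A')$ is the least number of translates of $A'$ that cover $A$. If the origin is interior to $A$, we denote by $A^\circ$ its polar, by $\|\cdot\|_A$ its gauge and by $H_A(v)=\max_{x\in A}\ip vx$ its support function. We set $m(A)\triangleq\E\|\Gamma\|_A$ and $w(A)\triangleq\E H_A(\Gamma)$. Since $|\Gamma|^2\le\|\Gamma\|_AH_A(\Gamma)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mw}
m(A)\,w(A)\ge(\E|\Gamma|)^2\ge 2n/\pi.
\end{equation}

\subsection{Distributed stochastic optimization set-up}
Let $f_i(x)=\E[h_i(x;\xi_i)]$ and $f=\frac1N\sum_if_i$, and let $x^\star$ minimize $f$ over $X$. Sizes are measured in the norm defined by the constraint set itself. With $K\triangleq X-X$, we put
\[
\|x\|\triangleq\|x\|_K,\qquad \|g\|_*\triangleq\max_{x,y\in X}\ip g{x-y}.
\]
These norms are dual to each other, and the unit ball of $\|\cdot\|_*$ is $K^\circ$.

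\begin{assumption}[Problem structure]\label{as:problem}\hspace{1ex}
\begin{enumerate}[label=(\Alph*)]
\item The set $X$ is a convex body known to all agents, and each $f_i$ is convex and continuous on $X$.
\item For each $x\in X$, agent $i$ can sample a vector $g_i(x;\xi_i)$ whose mean is a subgradient of $f_i$ at $x$.
\item Almost surely, $\|g_i(x;\xi_i)\|_*\le1$.
\end{enumerate}
\end{assumption}
A collection of costs and oracles with these properties is called an \emph{instance}. A bound $G$ in place of $1$ multiplies all errors by $G$. When $X$ is the ball of a norm, (C) is the usual Lipschitz condition in that norm. The assumption is invariant under affine changes of coordinates.

\begin{assumption}[Communication structure]\label{as:comm}\hspace{1ex}
\begin{enumerate}[label=(\Alph*)]
\item The agents are the nodes of a strongly connected directed graph. Each agent relays each broadcast message once, so that the message reaches all agents before the next iteration.
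\item At iteration $t$ one agent $i^t$ is awake. It is uniform on $\until N$ and independent of the past, and it uses a fresh sample $\xi^t$.
\end{enumerate}
\end{assumption}
Each link then carries each message once. The number of broadcast bits is therefore also the load of a link.

\begin{assumption}[Distance generating function]\label{as:dgf}
The function $\omega:X\to\R$ is continuous, differentiable on $\intX$ and $1$-strongly convex with respect to $\|\cdot\|$. We set $\Omega\triangleq\max_X\omega-\min_X\omega$.
\end{assumption}
A function with $\Omega\le n/2$ always exists. Indeed, John's theorem provides a Euclidean norm with $\|x\|\le|x|_E\le\sqrt n\|x\|$, and one can take $\omega(x)=\frac12|x-x_0|_E^2$ with $x_0\in X$.

The lower bounds apply to a wider class of schemes. In a \emph{protocol}, agents write bits that everybody sees. The bits written so far and a public random string determine whether the protocol has ended and, if not, who writes next. The writer may use complete knowledge of its own cost, private randomness and unlimited computation. The output $\hat x\in X$ is determined by the transcript and the public string. The \emph{cost} and the \emph{error} of the protocol are the suprema, over instances, of the expected number of bits and of $\E[f(\hat x)]-f(x^\star)$.

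A protocol is \emph{memoryless} if it runs for $T$ iterations of the following form. The awake agent evaluates one fresh stochastic subgradient at a public point. It then sends a word of a prefix-free code, which is a randomized function of that subgradient and of public information only. The sequence $\{i^t\}$ is regarded as public. When all words have the same length, this is the adaptive model of~\cite{ACMT}.

\subsection{Preliminary results}
The \emph{entropic barrier}~\cite{BE} of $X$ is the convex conjugate $\psi$ of
\[
\Phi(\theta)\triangleq\log\Big(\frac1{\operatorname{vol}X}\int_Xe^{\ip\theta z}dz\Big).
\]
It is nonnegative and smooth on $\intX$, it tends to $+\infty$ at the boundary, and $\nabla\psi$ is the inverse of $\nabla\Phi:\R^n\to\intX$. For $x\in\intX$, let $\mu_x$ be the probability measure on $X$ with density proportional to $e^{\ip{\nabla\psi(x)}z}$. It is log-concave and has mean $x$. We need two standard properties.

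\begin{lemma}\label{lem:barrier}
Let $\bar x$ be the barycenter of $X$.
\begin{enumerate}[label=(\roman*)]
\item For $x,y\in\intX$, the relative entropy $\mathrm{KL}(\mu_y\,\|\,\mu_x)$ equals $\nu_\psi(x,y)$.
\item For $x\in X$ and $\delta\in(0,1]$, the point $u=(1-\delta)x+\delta\bar x$ satisfies $\psi(u)\le n\log(1/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\theta_x=\nabla\psi(x)$, the relative entropy is $\ip{\theta_y-\theta_x}y-\Phi(\theta_y)+\Phi(\theta_x)$. Substituting $\Phi(\theta_x)=\ip{\theta_x}x-\psi(x)$, and likewise for $y$, gives (i). The set $(1-\delta)x+\delta X\subseteq X$ has barycenter $u$ and volume $\delta^n\operatorname{vol}X$. Restricting the integral to it and using Jensen's inequality yields $\Phi(\theta)\ge n\log\delta+\ip\theta u$ for all $\theta$, which is (ii).
\end{proof}

The next two results are quoted from convex geometry. A random vector is isotropic if it has zero mean and identity covariance.

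\begin{lemma}[{\cite[Theorem~1.5 and Corollary~1.7]{BK}}]\label{lem:BK}\hspace{1ex}
\begin{enumerate}[label=(\roman*)]
\item For every isotropic log-concave random vector $Z$ in $\R^n$ and every norm $\|\cdot\|'$,
\[
\frac{c}{\log n}\,\E\|\Gamma\|'\le\E\|Z\|'\le C\log n\;\E\|\Gamma\|'.
\]
\item If the uniform distribution on a convex body $X$ is isotropic, then $m(X)\,w(X)\le Cn\log^3n$.
\end{enumerate}
\end{lemma}
We have inserted Klartag's bound $C\sqrt{\log n}$ on the Kannan--Lov\'asz--Simonovits constant~\cite{Kla}. In (i), the upper estimate is due to Eldan and Lehec~\cite{EL} and the lower one to Bizeul and Klartag. Part (ii) also uses the mean width estimate of~\cite{Mil15}.

\begin{lemma}[{\cite[Corollary~1.2]{Mil07}}]\label{lem:duality}
There is a universal $C_0\ge1$ such that all origin-symmetric convex bodies $A,A'\subset\R^n$ satisfy
\[
\log\NN(A,A')\le C_0\log^2n\cdot\log\NN\big((A')^\circ,(C_0\log n)^{-1}A^\circ\big).
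\]
\end{lemma}
The cited statement has the smaller factor $\log(1+n)\log\log(2+n)$ in place of $\log^2n$.

\section{Multiscale Block Proximal Method}\label{sec:alg}
Fix a real number $B\in[1,n]$ and an integer horizon $T\ge B$. The parameters of the method are
\begin{equation}\label{eq:param}
\delta=\sqrt{\frac BT},\qquad J=\lceil\log_2(nT)\rceil,\qquad q_\ell=\frac{2^\ell n}T,\qquad\alpha=\sqrt{\frac{2\Omega}T},\qquad\beta=\frac{n}{4\delta T}.
\end{equation}
For $x\in\intX$ and $q>0$, define a Bregman ball and the corresponding local norm by
\[
D_q(x)\triangleq\{y\in\intX\mid\nu_\psi(x,y)\le q\},\qquad\|v\|_{x,q}\triangleq\max_{y\in D_q(x)}|\ip v{y-x}|.
\]
The set $D_q(x)$ is a convex body with $x$ in its interior. The norm $\|v\|_{x,q}$ is nondecreasing in $q$ and never exceeds $\|v\|_*$.

The blocks are defined as follows. For $\ell=0,\dots,J-1$, let $\CC_\ell(x)$ be a smallest subset of $K^\circ$ such that every $g\in K^\circ$ is within distance $\delta$ of it in the norm $\|\cdot\|_{x,q_\ell}$. Define $\CC_J(x)$ in the same way with the norm $\|\cdot\|_*$. The agents agree on these codebooks in advance, since they do not depend on the costs. Let $Q_\ell(g)\in\CC_\ell(x)$ be a nearest codeword to $g$ in the corresponding norm. The \emph{blocks of $g$ at $x$} are
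\[
g_{[0]}\triangleq Q_0(g),\qquad g_{[\ell]}\triangleq Q_\ell(g)-Q_{\ell-1}(g),\quad\ell\in\until J.
\]
By construction and by the monotonicity of the local norms,
\begin{equation}\label{eq:blocks}
\|g_{[0]}\|_*\le1,\qquad\|g_{[\ell]}\|_{x,q_{\ell-1}}\le2\delta\ \text{ for }\ell\ge1,\qquad\Big\|g-\sum_{\ell=0}^Jg_{[\ell]}\Big\|_*\le\delta.
\end{equation}
The awake agent always transmits block $0$. It also transmits one further block, drawn with probabilities $p_\ell=2^{-\ell}$ for $1\le\ell<J$ and $p_J=2^{1-J}$. Algorithm~\ref{alg:main} gives the complete procedure.

\begin{algorithm}[ht]
\caption{Multiscale Block Proximal Method}\label{alg:main}
\begin{algorithmic}
\State\textbf{Initialization:} $x^0=\arg\min_{u\in\intX}\{\omega(u)/\alpha+\psi(u)/\beta\}$
\State\textbf{Evolution:} for $t=0,\dots,T-1$
\State\quad\emph{The awake agent $i^t$:}
\State\qquad\textsc{Compute} $g^t=g_{i^t}(x^t;\xi^t)$
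\State\qquad\textsc{Pick} $\ell^t\in\until J$ independently, with $P(\ell^t=\ell)=p_\ell$
\State\qquad\textsc{Broadcast} $\ell^t$ and the indices of $Q_0(g^t)$, $Q_{\ell^t-1}(g^t)$, $Q_{\ell^t}(g^t)$ in the codebooks at $x^t$
\State\quad\emph{Every agent:}
\State\qquad\textsc{Decode} $\hat g^t=g^t_{[0]}+g^t_{[\ell^t]}/p_{\ell^t}$
\State\qquad\textsc{Update}
\begin{equation}\label{eq:update}
x^{t+1}=\arg\min_{u\in\intX}\Big\{\ip{\hat g^t}u+\frac1\alpha\nu_\omega(x^t,u)+\frac1\beta\nu_\psi(x^t,u)\Big\}
\end{equation}
\State\textbf{Output:} $\hat x=\frac1T\sum_{t=0}^{T-1}x^t$
\end{algorithmic}
\end{algorithm}

The minimizers exist and are unique, because $\psi$ is a barrier and $\omega$ is strongly convex. All agents decode the same vector and therefore hold the same estimate. This estimate is a function of the past messages, so only finitely many codebooks are ever needed.

\begin{remark}
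The method is memoryless. It needs no shared random numbers and no knowledge of $N$. The two divergences in~\eqref{eq:update} have separate roles: $\nu_\omega$ absorbs block $0$, which has the size of an ordinary subgradient, while $\nu_\psi$ absorbs the reweighted block, which can be much larger.
\end{remark}

\section{Special instances}\label{sec:special}
According to~\eqref{eq:law}, choosing $B$ of the order of $\Omega$ preserves the mirror descent guarantee up to a logarithm, with messages of $\tO(n/\Omega)$ bits on average. We spell this out in three cases.

\subsection{Balls of $\ell_p$}
For $p\ge2$, the function $\omega(x)=\frac12|x|^2$ gives $\Omega=\frac12n^{1-2/p}$, so $\tO(n^{2/p})$ bits per subgradient suffice. Up to logarithms, this is the precision found in~\cite{MT}. For $1\le p\le2$ one can take $\Omega=O(\log n)$, and the error is $\tO(\sqrt{B/T})$ for every $B$.

\subsection{Matrix constraints}
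Let $X$ be the Schatten-$p$ unit ball of $d\times d$ matrices, with $p\ge2$. Half the squared Frobenius norm gives $\Omega=\frac12d^{1-2/p}$. Hence $\tO(d^{1+2/p})$ bits suffice for a subgradient with $d^2$ entries.

\subsection{Product sets}
Let $X=X_1\times\dots\times X_k$, as in~\cite{FN}. The norm $\|\cdot\|$ is the maximum of the norms of the factors. The sum of their distance generating functions therefore satisfies Assumption~\ref{as:dgf} with $\Omega=\sum_j\Omega_j$. For $k$ simplices of dimension $d$, the entropy gives $\Omega=O(k\log(d+1))$, and $\tO(d)$ bits per subgradient suffice.

\section{Algorithm analysis}\label{sec:analysis}
The analysis has two parts. We first show that block $\ell$ can be described with $\tO(2^\ell n/B)$ bits, uniformly in the body and in the current estimate. We then bound the distance from the optimal cost.

\subsection{Length of the blocks}
In a general normed space, the average of $R$ independent centered unit vectors need not be small until $R$ is of order $n$. For log-concave vectors the situation is much better.

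\begin{lemma}\label{lem:mean}
Let $y\in\intX$, and let $\bar Z$ be the average of $R$ independent samples from $\mu_y$. Then
\[
\E\|\bar Z-y\|\le\frac{C_1\log^2n}{\sqrt R}
\]
for a universal constant $C_1\ge1$.
\end{lemma}
\begin{proof}
Let $Z\sim\mu_y$, and let $\Sigma$ be its covariance, which is nonsingular. Convolution preserves log-concavity, so both $\sqrt R\,\Sigma^{-1/2}(\bar Z-y)$ and $\Sigma^{-1/2}(Z-y)$ are isotropic and log-concave. Applying Lemma~\ref{lem:BK}(i) to each of them, with the norm $\|\Sigma^{1/2}\cdot\|$, gives
\[
\sqrt R\,\E\|\bar Z-y\|\le C\log n\;\E\|\Sigma^{1/2}\Gamma\|\le C\log^2n\;\E\|Z-y\|.
\]
Finally, $\|Z-y\|\le1$ because $Z$ and $y$ belong to $X$.
\end{proof}

This allows us to count the subgradients that a local norm can tell apart. The estimate is related to Sudakov minoration for log-concave measures~\cite{MMP,BMM}, and its first step is a variant of Maurey's empirical method~\cite{Pis}.

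\begin{lemma}\label{lem:cover}
There is a number $\kappa=C\log^8n\ge1$ with the following property. For all $x\in\intX$, $q>0$ and $\delta\in(0,1]$, the set $K^\circ$ contains a $\delta$-net $\CC$ of itself in the norm $\|\cdot\|_{x,q}$ with
\[
\log_2\#\CC\le\kappa\,(1+q/\delta^2).
\]
\end{lemma}
\begin{proof}
Write $D=D_q(x)$, and set $\zeta=\delta/(4C_0\log n)$ and $R=\lceil(4C_1\log^2n/\zeta)^2\rceil$. Then $R\le C\log^6n/\delta^2$.

We first cover $D$. Let $y_1,\dots,y_M\in D$ have pairwise distances larger than $\zeta$ in $\|\cdot\|$. For $R$ points of $X$ with average $\bar Z$, the events $A_j=\{\|\bar Z-y_j\|\le\zeta/2\}$ are disjoint. By Lemma~\ref{lem:mean} and Markov's inequality, $a_j\triangleq\mu_{y_j}^{\otimes R}(A_j)\ge1/2$. Put $a_j'\triangleq\mu_x^{\otimes R}(A_j)$. Lemma~\ref{lem:barrier}(i) and the data processing inequality give
\[
Rq\ge\mathrm{KL}\big(\mu_{y_j}^{\otimes R}\,\|\,\mu_x^{\otimes R}\big)\ge a_j\log\frac{a_j}{a_j'}+(1-a_j)\log\frac{1-a_j}{1-a_j'}\ge\frac12\log\frac1{a_j'}-\log2.
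\]
Since $\sum_ja_j'\le1$, it follows that $\log M\le2Rq+2$. For a maximal family, the sets $y_j+\zeta K$ cover $D$. Hence the symmetric convex body $E\triangleq D-D$ satisfies
\[
\log\NN(E,2\zeta K)\le4Rq+4.
\]

We now pass to the dual. Lemma~\ref{lem:duality} with $A=K^\circ$ and $A'=\frac\delta2E^\circ$ yields
\[
\log\NN\big(K^\circ,\tfrac\delta2E^\circ\big)\le C_0\log^2n\cdot\log\NN(E,2\zeta K)\le C\log^8n\,(1+q/\delta^2).
\]
Form $\CC$ by choosing a point of $K^\circ$ in each translate of a minimal covering. For every $g\in K^\circ$ there is then $g'\in\CC$ with $g-g'\in\delta E^\circ$. Since $\pm(y-x)\in E$ for all $y\in D$, this implies $\|g-g'\|_{x,q}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:bits}
The messages of Algorithm~\ref{alg:main} admit a prefix-free encoding whose expected length is at most $20\kappa J\,n/B$, conditionally on the past and on $g^t$.
\end{lemma}
\begin{proof}
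For $\ell<J$ we have $q_\ell/\delta^2=2^\ell n/B\ge1$, so Lemma~\ref{lem:cover} gives $\log_2\#\CC_\ell(x)\le2\kappa2^\ell n/B$. The same bound holds for $\ell=J$, because the usual volume argument gives
\[
\log_2\#\CC_J(x)\le n\log_2(3/\delta)\le n\log_2(3\sqrt T)\le2nT\le2\cdot2^J.
\]
Encode $\ell^t=\ell$ in unary, followed by the three indices in binary with their fixed lengths. This takes at most $10\kappa2^\ell n/B$ bits. The claim follows from $p_\ell\le2^{1-\ell}$.
\end{proof}

\subsection{Optimality}
The next lemma explains the choice of the local norms. It does not require the step to be small, so it also covers the rare blocks that carry a large weight.

\begin{lemma}\label{lem:stable}
If $\|v\|_{x,q}\le q$, then $\ip v{x-y}-\nu_\psi(x,y)\le\|v\|_{x,q}$ for all $y\in\intX$.
\end{lemma}
\begin{proof}
Let $s=\nu_\psi(x,y)$. If $s\le q$, then $y\in D_q(x)$ and the claim is immediate. Suppose $s>q$. The function $\nu_\psi(x,\cdot)$ is convex and vanishes at $x$, so $x+\frac qs(y-x)\in D_q(x)$. Therefore $\ip v{x-y}\le\frac sq\|v\|_{x,q}\le s$.
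\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:problem}, \ref{as:comm} and~\ref{as:dgf} hold, and let $1\le B\le n$ and $T\ge B$. Then each message of Algorithm~\ref{alg:main} has expected length at most $C\,\frac nB\log^8n\,\log(nT)$, and
\begin{equation}\label{eq:main}
\E[f(\hat x)]-f(x^\star)\le\sqrt{\frac{2\Omega}T}+6\lceil\log_2(nT)\rceil\sqrt{\frac BT}.
\end{equation}
\end{theorem}
\begin{proof}
The bound on the length is Lemma~\ref{lem:bits}. Let $\varphi=\omega/\alpha+\psi/\beta$ and $u=(1-\delta)x^\star+\delta\bar x$. The optimality condition of~\eqref{eq:update} reads $\hat g^t=\nabla\varphi(x^t)-\nabla\varphi(x^{t+1})$. It implies
\begin{equation}\label{eq:three}
\ip{\hat g^t}{x^t-u}=\nu_\varphi(x^t,u)-\nu_\varphi(x^{t+1},u)+S^t,\qquad S^t\triangleq\ip{\hat g^t}{x^t-x^{t+1}}-\nu_\varphi(x^t,x^{t+1}).
\end{equation}

We bound $S^t$ one block at a time. By~\eqref{eq:blocks} and the strong convexity of $\omega$,
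\[
\ip{g^t_{[0]}}{x^t-x^{t+1}}-\frac1\alpha\nu_\omega(x^t,x^{t+1})\le\|x^t-x^{t+1}\|-\frac{\|x^t-x^{t+1}\|^2}{2\alpha}\le\frac\alpha2.
\]
Next, let $\ell=\ell^t$ and $v=\beta g^t_{[\ell]}/p_\ell$. By~\eqref{eq:param} and~\eqref{eq:blocks},
\[
\|v\|_{x^t,q_{\ell-1}}\le\frac{2\beta\delta}{p_\ell}\le2^{\ell+1}\beta\delta=q_{\ell-1}.
\]
Lemma~\ref{lem:stable} therefore applies, and after division by $\beta$ it gives
\[
\frac1{p_\ell}\ip{g^t_{[\ell]}}{x^t-x^{t+1}}-\frac1\beta\nu_\psi(x^t,x^{t+1})\le\frac{2\delta}{p_\ell}.
\]
Adding the two estimates and using $\E[1/p_{\ell^t}]=J$, we obtain $\E[S^t]\le\alpha/2+2J\delta$.

Since $\nabla\varphi(x^0)=0$ and $\psi\ge0$, Lemma~\ref{lem:barrier}(ii) shows that
\[
\nu_\varphi(x^0,u)=\varphi(u)-\varphi(x^0)\le\frac\Omega\alpha+\frac{n\log(1/\delta)}\beta.
\]
Summing~\eqref{eq:three} over $t$ and substituting~\eqref{eq:param} now gives
\begin{equation}\label{eq:regret}
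\frac1T\sum_{t=0}^{T-1}\E\ip{\hat g^t}{x^t-u}\le\sqrt{\frac{2\Omega}T}+4\delta\log\frac1\delta+2J\delta.
\end{equation}

It remains to return to the costs. Given the past, the mean of $g^t$ is a subgradient of $f$ at $x^t$. Given also $g^t$, the mean of $\hat g^t$ is $\sum_{\ell=0}^Jg^t_{[\ell]}$, which is within $\delta$ of $g^t$ in $\|\cdot\|_*$. Since $\|u-x^\star\|\le\delta$ and $\|x^t-u\|\le1$, we get
\[
\E[f(x^t)]-f(x^\star)\le\E\ip{g^t}{x^t-x^\star}\le\E\ip{g^t}{x^t-u}+\delta\le\E\ip{\hat g^t}{x^t-u}+2\delta.
\]
Average over $t$, and use~\eqref{eq:regret} and the convexity of $f$. The result is~\eqref{eq:main}, because $4\log(1/\delta)\le2\log T\le2J$ and $2\le2J$.
\end{proof}

\section{A matching lower bound on every body}\label{sec:lower}
We now show that no constraint set allows substantially less communication. The information-theoretic part of the proof follows the pattern of lower bounds for distributed mean estimation~\cite{BGM,BHO}. The geometric part plants a nearly Euclidean problem inside an arbitrary body.

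\begin{theorem}\label{thm:lower}
Let $X\subset\R^n$ be any convex body, and let $L\ge n$. If $N\ge200L/n$, then every protocol of cost at most $L$ has error at least
\[
\frac c{\log^3n}\sqrt{\frac nL}.
\]
For memoryless protocols the same bound holds for every $N$.
\end{theorem}
\begin{proof}
By affine invariance, assume that the uniform distribution on $X$ is isotropic. Set
\[
\rho=\frac{\sqrt n}{m(X)},\qquad X'=X\cap\{|x|\le\rho\},\qquad\tau=6\cdot10^4\,w(X),\qquad k=\lceil200L/n\rceil.
\]
Then $m(X')\le m(X)+\sqrt n/\rho=2m(X)$, and~\eqref{eq:mw} gives $w(X')\ge\rho\sqrt n/\pi$.

\emph{The instance.} Let $\Gamma_1,\dots,\Gamma_k$ be independent standard Gaussian vectors. Put $s_j=\Gamma_j$ if $\|\Gamma_j\|_*\le\tau$, and $s_j=0$ otherwise. Form $k$ groups of $\lfloor N/k\rfloor$ agents, and give each agent in group $j$ the cost
\[
\phi_j(x)=\frac12\Big(\frac{\ip{s_j}x}\tau+d(x)\Big),\qquad d(x)\triangleq\min_{y\in X'}\|x-y\|.
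\]
The remaining agents receive $d/2$. These costs are convex and $1$-Lipschitz on $\R^n$ for $\|\cdot\|$, so they form an instance. With $V=\sum_js_j$,
\[
f(x)=\frac12\big(\gamma\ip Vx+d(x)\big),\qquad\gamma=\frac{\lfloor N/k\rfloor}{N\tau}\ge\frac1{2k\tau},\qquad\|\gamma V\|_*\le1.
\]

\emph{The optimal cost.} Since $\E\|\Gamma\|_*=2w(X)$, truncation occurs with probability at most $1/30000$. As $\E|\Gamma|^4\le3n^2$, the Cauchy--Schwarz inequality gives $\E|\Gamma_j-s_j|^2\le n/100$. The vectors $\Gamma_j-s_j$ are independent and symmetric, and $H_{X'}$ is $\rho$-Lipschitz for $|\cdot|$. Hence
\[
\E H_{X'}(-V)\ge\sqrt k\,w(X')-\frac{\rho\sqrt{kn}}{10}\ge\frac{\rho\sqrt{kn}}5.
\]
Minimizing $f$ over $X'$ only, we find
\begin{equation}\label{eq:optlow}
\E[f(x^\star)]\le-\frac{\gamma\rho}{10}\sqrt{kn}.
\end{equation}

\emph{The cost of the output.} Fix all random strings of the protocol, and let $Y$ be its transcript. Each event $\{Y=y\}$ is a product set in $(s_1,\dots,s_k)$, so the $s_j$ are conditionally independent given $Y$. With $v_j=\E[s_j\mid Y]$, this gives $\E\ip{v_j}{v_{j'}}=\E\ip{s_j}{s_{j'}}=0$ for $j\ne j'$. Thus
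\[
\E\big|\E[V\mid Y]\big|^2=\sum_j\E|v_j|^2=\E\big|\E[\mathbf s\mid Y]\big|^2,
\]
where $\mathbf s\in\R^{kn}$ stacks the $s_j$. By symmetry, $\E e^{\ip a{s_j}}=\E\cosh\ip a{s_j}\le e^{|a|^2/2}$ for all $a$. By independence the same bound holds for $\mathbf s$. Jensen's inequality then gives
\[
e^{\ip{\mathbf a}{\E[\mathbf s\mid Y=y]}}\le\frac{e^{|\mathbf a|^2/2}}{P(Y=y)}\qquad\text{for all }\mathbf a\in\R^{kn}.
\]
Choosing $\mathbf a=\E[\mathbf s\mid Y=y]$ shows that $|\E[\mathbf s\mid Y=y]|^2\le2\log(1/P(Y=y))$. Transcripts form a prefix-free set, so the entropy of $Y$ is at most its expected length. Averaging over the random strings, we conclude that $\E|\E[V\mid Y]|\le\sqrt{2L}\le\sqrt{kn}/10$.

For any $v$ with $\|v\|_*\le1$, comparing $x$ with a nearest point of $X'$ shows that $\ip vx+d(x)\ge-\rho|v|$. Taking $v=\gamma\E[V\mid Y]$ and $x=\hat x$, we obtain
\begin{equation}\label{eq:outlow}
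\E[f(\hat x)]\ge-\frac{\gamma\rho}{20}\sqrt{kn}.
\end{equation}

By~\eqref{eq:optlow} and~\eqref{eq:outlow}, the error is at least
\[
\frac{\gamma\rho\sqrt{kn}}{20}\ge\frac n{40\,\tau\,m(X)\sqrt k}.
\]
Lemma~\ref{lem:BK}(ii) and $k\le201L/n$ give the first claim.

For the second, give all $N$ agents the same oracle, which draws $j$ uniformly from $\until k$ and returns a subgradient of $\phi_j$. A memoryless protocol for this instance can be simulated at the same cost by $k$ agents holding $\phi_1,\dots,\phi_k$, with the indices drawn publicly. The argument above applies to the simulation.
\end{proof}

With $L=Tn/B$, Theorem~\ref{thm:lower} matches the second term of~\eqref{eq:main} up to logarithms. In terms of the total communication, the two theorems read as follows.

\begin{corollary}\label{cor:bits}
Let $X\subset\R^n$ be any convex body, and let $L^\star(\eps)$ be the infimum of the costs of protocols with error at most $\eps$. If $\eps\le c/\log^3n$ and $N\ge1/\eps^2$, then
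\[
\frac c{\log^6n}\cdot\frac n{\eps^2}\le L^\star(\eps)\le C\log^{11}\Big(\frac n\eps\Big)\cdot\frac n{\eps^2}.
\]
The upper bound holds for all $N$ and all $\eps\in(0,1]$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} with $B=n$, $\Omega\le n/2$ and $T=\lceil Cn\eps^{-2}\log^2(n/\eps)\rceil$. For the lower bound, let $L=c'n/(\eps^2\log^6n)$. If $c'$ is small enough, then $N\ge200L/n$ and the bound of Theorem~\ref{thm:lower} exceeds $\eps$. The requirement $L\ge n$ holds when $\eps\le\sqrt{c'}/\log^3n$.
\end{proof}

\section{Messages of fixed length}\label{sec:fixed}
Equal coordinate blocks, like the quantizers of~\cite{RATQ,MT,ACMT}, produce messages of one fixed size. In this section we find the worst-case price of this restriction for memoryless protocols.

\subsection{Achievable rate}
The following protocol combines a Euclidean codebook with shared Gaussian directions, the latter as in~\cite{CORE}. The quantization noise is handled by the random playout technique of~\cite{RSS}.

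\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:problem}, \ref{as:comm} and~\ref{as:dgf} hold. For all integers $b\ge2$ and $T\ge1$, there is a memoryless protocol with public randomness and $T$ messages of $b$ bits whose error is at most
\[
\sqrt{\frac{2\Omega}T}+\frac{Cn\log^3n}{b\sqrt T}.
\]
\end{theorem}
\begin{proof}
Put $X$ in isotropic position and let $d=\lfloor b/2\rfloor$. Since $X\subseteq K$, we have $w(K^\circ)=m(K)\le m(X)$. By Sudakov's inequality~\cite[Theorem~3.18]{LT}, $K^\circ$ contains a Euclidean $\rho$-net of itself with at most $2^d$ points, where $\rho=Cm(X)/\sqrt d$.

To encode $g$, the awake agent sends the index of a nearest point $Q(g)$ of the net. Let $e=g-Q(g)$, and let $\Gamma_1,\dots,\Gamma_d$ be fresh public Gaussian vectors. The agent also sends conditionally independent signs $\chi_1,\dots,\chi_d$, where $\chi_j$ has mean $(|e|/\rho)\operatorname{sign}\ip e{\Gamma_j}$. Everybody decodes
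\[
\hat g=Q(g)+a\sum_{j=1}^dU_j,\qquad U_j=\chi_j\Gamma_j,\qquad a=\frac\rho d\sqrt{\frac\pi2}.
\]
Given $g$, the $U_j$ are independent with mean $\sqrt{2/\pi}\,e/\rho$, so $\hat g$ has mean $g$. Let $U_j'$ be independent copies and let $\epsilon_j$ be independent uniform signs. The vectors $\epsilon_jU_j$ are standard Gaussian. Hence, for fixed $g$ and every convex Lipschitz function $F$,
\begin{equation}\label{eq:cx}
\E F(\hat g)\le\E F\Big(g+a\sum_j\epsilon_j(U_j-U_j')\Big)\le\E F\Big(g+2a\sum_j\epsilon_jU_j\Big)=\E F(g+\sigma\Gamma),
\end{equation}
where $\sigma=2a\sqrt d\le Cm(X)/b$.

Normalize $\min_X\omega=0$, take $\alpha$ as in~\eqref{eq:param}, and define
\[
\Psi_0(z)=\max_{x\in X}\Big\{\ip zx-\frac{\omega(x)}\alpha\Big\},\qquad\Psi_s(z)=\E\Psi_0(z+\sigma\sqrt s\,\Gamma).
\]
By the strong convexity of $\omega$, each $\Psi_s$ is convex and $\alpha$-smooth for $\|\cdot\|_*$, and its gradient lies in $X$. The agents start from $z^0=0$, query $x^t=\nabla\Psi_{T-t}(z^t)$, update $z^{t+1}=z^t-\hat g^t$, and output the average of the $x^t$. Conditionally on the past and on $g^t$, inequality~\eqref{eq:cx} gives
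\[
\E\Psi_{T-t-1}(z^{t+1})\le\Psi_{T-t}(z^t-g^t)\le\Psi_{T-t}(z^t)-\ip{g^t}{x^t}+\frac\alpha2.
\]
Moreover, $\Psi_T(0)\le\sigma\sqrt T\,w(X)$ and $\E\Psi_0(z^T)\ge-\sum_t\E\ip{g^t}{x^\star}-\Omega/\alpha$. Summing over $t$ therefore yields
\[
\frac1T\sum_{t=0}^{T-1}\E\ip{g^t}{x^t-x^\star}\le\sqrt{\frac{2\Omega}T}+\frac{C\,m(X)\,w(X)}{b\sqrt T}.
\]
The convexity of $f$ and Lemma~\ref{lem:BK}(ii) complete the proof.
\end{proof}

\subsection{Lower bound}
With $B=n/b$, Theorem~\ref{thm:fixed} uses $\tO((\Omega+B^2)/\eps^2)$ iterations, against $\tO((\Omega+B)/\eps^2)$ for Algorithm~\ref{alg:main}. The square is unavoidable. In the construction below, the subgradients come from a random code, and a message too short to name a codeword is hardly more informative than a message about a Gaussian vector. Information is measured through the Fisher trace, as in~\cite{BHO}.

\begin{theorem}\label{thm:fixedlower}
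Let $0<\eps\le c$, and let $k$ be an integer with $C\log(n/\eps)\le k\le n$. There is a symmetric convex body $X\subset\R^n$, admitting a distance generating function with $\Omega\le11n/k$, on which the following holds. For every $b\in\until k$, every memoryless protocol with $T$ messages of $b$ bits and error at most $\eps$ satisfies
\[
T\ge\frac{c\,n^2}{k\,(b+\log n)\,\eps^2}.
\]
\end{theorem}
\begin{proof}
Set $M=2^{10k}$, $r=(\log M)^{-1/2}$ and $\sigma=213\,\eps/(r\sqrt n)$. Then $6k\le\log M\le7k$, and $\sigma^2\le k/(8n)$ when $c$ is small. Let $a_1,\dots,a_M$ be independent standard Gaussian vectors, and let $\theta=\sigma\Gamma$ be independent of them. Define
\[
W_j=e^{\ip\theta{a_j}-|\theta|^2/2},\qquad Z=\frac1M\sum_jW_j,\qquad P_\theta(j)=\frac{W_j}{MZ},\qquad\bar a(\theta)=\sum_jP_\theta(j)\,a_j,
\]
and, for $s\ge0$,
\[
\Delta_s(\theta)=\max_{|u|=1}\sum_jP_\theta(j)\big(\ip u{a_j-\theta}-s\big)_+.
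\]

\emph{Choice of the code.} Since $\sigma^2\le1/8$,
\[
\eta\triangleq\frac{\E e^{2|\theta|^2}}M=\frac{(1-4\sigma^2)^{-n/2}}M\le\frac{e^{4\sigma^2n}}M\le e^{-5k}.
\]
Given $\theta$, weighting by $W_j$ turns $a_j-\theta$ into a standard Gaussian vector. Also,
\[
\E[W_j^2\mid\theta]=e^{|\theta|^2},\qquad\E\big[W_j^2|a_j-\theta|^2\mid\theta\big]=(n+|\theta|^2)e^{|\theta|^2}\le ne^{2|\theta|^2}.
\]
It follows that $\E(Z-1)^2\le\eta$ and
\begin{equation}\label{eq:emp}
\E\Big|\frac1M\sum_jW_j(a_j-\theta)\Big|\le\sqrt{n\eta}.
\end{equation}
The bound~\eqref{eq:emp} also holds with independent uniform signs inserted in the sum. From $\E e^{|\Gamma|^2/4}=2^{n/2}$ we get $\E\max_j|a_j|^2\le4\log M+2n\log2\le30n$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norm}
\E\big[|1-Z|\max_j|a_j-\theta|\big]\le6\sqrt{n\eta}.
\end{equation}

Write $P_\theta(j)=W_j/M+(1-Z)P_\theta(j)$. Then~\eqref{eq:emp} and~\eqref{eq:norm} give $\E|\bar a(\theta)-\theta|\le7\sqrt{n\eta}$. Next, for a unit vector $u$, the average $\frac1M\sum_jW_j(\ip u{a_j-\theta}-s)_+$ has conditional mean $\E(\ip u\Gamma-s)_+\le e^{-s^2/2}$. We bound its deviation from this mean by symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT}, applied to the maps $z\mapsto(z-sW_j)_+$. The expected supremum over $u$ of the absolute deviation is at most $4$ times the signed version of~\eqref{eq:emp}. Together with~\eqref{eq:norm}, this gives
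\[
\E\big(\Delta_s(\theta)-e^{-s^2/2}\big)_+\le10\sqrt{n\eta}.
\]

Put $s_b=\sqrt{2(b+\log n)}$ and
\[
\EE(\theta)\triangleq|\bar a(\theta)-\theta|+\sum_{b=1}^k2^b\big(\Delta_{s_b}(\theta)-e^{-s_b^2/2}\big)_+.
\]
Then $\E\,\EE(\theta)\le27\cdot2^k\sqrt{n\eta}\le27\sqrt n\,e^{-k}$. By Markov's inequality we can fix $a_1,\dots,a_M$ so that
\begin{equation}\label{eq:code}
\max_j|a_j|\le11\sqrt n,\qquad\E\,\EE(\theta)\le54\sqrt n\,e^{-k}\le\frac\eps n,
\end{equation}
where the expectation is now over $\theta$ only. The last step uses $k\ge C\log(n/\eps)$.

\emph{The body and the instances.} Let
\[
X=\big\{x\;\big|\;|x|\le r,\ \ |\ip{a_j}x|\le\tfrac12\text{ for all }j\big\}.
\]
Then $\|a_j\|_*\le1$ and $\|x\|\le11\sqrt n\,|x|$. Thus $\omega(x)=\frac{121}2n|x|^2$ satisfies Assumption~\ref{as:dgf} with $\Omega\le11n/k$. The Gaussian maximal inequality gives
\[
m(X)\le\frac{\sqrt n}r+22\sqrt n\sqrt{2\log(2M)}\le\frac{45\sqrt n}r,
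\]
so $w(X)\ge r\sqrt n/71$ by~\eqref{eq:mw}. In the instance indexed by $\theta$, every agent has the cost $f(x)=\ip{\bar a(\theta)}x$, and its oracle returns $a_j$ with probability $P_\theta(j)$.

\emph{Information in one message.} Fix $\theta$ and any randomized map from $g=a_j$ to a word $y$ of $b$ bits. Let $p_y$ be the probability of $y$, and let $d_y=|\E[g\mid y]-\bar a(\theta)|$. For every unit vector $u$ we have $p_y\ip u{\E[g\mid y]-\theta}\le s_bp_y+\Delta_{s_b}(\theta)$. Hence
\[
d_y\le s_b+e_y,\qquad e_y\triangleq\frac{\Delta_{s_b}(\theta)}{p_y}+|\bar a(\theta)-\theta|.
\]
Since also $d_y\le22\sqrt n$, we get $d_y^2\le\frac12s_b^2+\frac12d_y^2+22\sqrt n\,e_y$. There are at most $2^b$ words and $2^be^{-s_b^2/2}\le1/n$, so
\begin{equation}\label{eq:fisher}
\sum_yp_yd_y^2\le s_b^2+44\sqrt n\,\big(1/n+\EE(\theta)\big).
\end{equation}

\emph{Conclusion.} Fix the public random string, and let $Y=(Y^0,\dots,Y^{T-1})$ be the transcript. Since $\nabla_\theta\log P_\theta(j)=a_j-\bar a(\theta)$, the score of the transcript is
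\[
S\triangleq\nabla_\theta\log P(Y\mid\theta)=\sum_{t=0}^{T-1}\big(\E[g^t\mid\theta,Y^0,\dots,Y^t]-\bar a(\theta)\big).
\]
Given $\theta$, the summands are martingale differences, and~\eqref{eq:fisher} bounds their conditional second moments. By~\eqref{eq:code}, $\E|S|^2\le50(b+\log n)T$. The map $\theta\mapsto\E[\hat x\mid\theta]$ is smooth with bounded derivative, and its divergence is $\E[\ip{\hat x}S\mid\theta]$. Gaussian integration by parts therefore gives
\[
\E\ip\theta{\hat x}=\sigma^2\,\E\ip{\hat x}S\ge-\sigma^2r\sqrt{50(b+\log n)T}.
\]
This remains true after averaging over the public string. Finally,
\[
f(\hat x)-f(x^\star)\ge\ip\theta{\hat x}+H_X(-\theta)-2r\,|\bar a(\theta)-\theta|.
\]
Here $\E H_X(-\theta)=\sigma w(X)\ge3\eps$, while the last term has mean at most $\eps$ by~\eqref{eq:code}. An error of at most $\eps$ thus forces $\sigma^2r\sqrt{50(b+\log n)T}\ge\eps$. Substituting $\sigma$ and using $r^2\ge1/(7k)$ proves the claim.
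\end{proof}

For $b=k$ and $B=n/k$, Theorem~\ref{thm:fixedlower} requires $cB^2/\eps^2$ iterations, which matches Theorem~\ref{thm:fixed} up to logarithms. On the same body, Algorithm~\ref{alg:main} needs only $\tO(B/\eps^2)$. A polynomial gap remains even when the message length is tuned to the body.

\begin{corollary}\label{cor:fixed}
Let $0<\eps\le c$ and $C\log(n/\eps)\le\sqrt n$. On every convex body in $\R^n$, some memoryless protocol with messages of fixed length has error at most $\eps$ and cost $\tO(n^{3/2}/\eps^2)$. On some convex body in $\R^n$, every such protocol, whatever its message length, has cost at least $cn^{3/2}/(\eps^2\log n)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:fixed} with $b=\lceil\sqrt n\rceil$ and $\Omega\le n/2$. For the second, let $k=\lfloor\sqrt n\rfloor$. Take the product of the body of Theorem~\ref{thm:fixedlower} in dimension $\lceil n/2\rceil$ with a cube of dimension $\lfloor n/2\rfloor$. Every instance on a factor is an instance on the product. If $b\le k$, Theorem~\ref{thm:fixedlower} gives $bT\ge cn^2/(k\eps^2\log n)$. If $b>k$, recall that a cube with $\ell_1$-bounded stochastic subgradients requires $T\ge cn/\eps^2$ oracle calls even without compression (\cite[Theorem~1]{ABRW}; see also~\cite[Theorem~2.2]{MT}). Hence $bT\ge ckn/\eps^2$.
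\end{proof}

\section{Conclusions}\label{sec:end}
We showed that, up to logarithmic factors, a large network must broadcast $n/\eps^2$ bits to solve a nonsmooth stochastic convex problem, and that this many bits suffice, whatever the convex body. The algorithm replaces coordinate blocks with blocks of increasing resolution, and pays for compression with an additive error that is the same in all geometries. Encoding each subgradient with a fixed number of bits raises the worst-case cost to $n^{3/2}/\eps^2$. The logarithmic factors have not been optimized. It remains open for which bodies the codebooks can be made computationally efficient, and whether relaying can be replaced by averaging among neighbors.

\end{document}
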